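# A SHARP SMOOTHNESS THRESHOLD FOR THE UNIFORM CONVERGENCE OF QUASI-NEWTON METHODS IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The quasi-Newton methods of the convex Broyden class, posed in $L^2$ and started from the identity, are studied for unconstrained fixed-time control problems with smooth data and a strongly positive second variation. Let $m$ and $M$ be the extreme eigenvalues of the control Hessian of the Hamiltonian along a smooth solution, and let $\kappa=M/m$. For initial errors with $s>1/2$ derivatives in $L^2$, uniform convergence of the controls is governed by the number

$$\kappa_s=1+\min_{X>0}\frac{\cosh^2X}{\sinh^2(X/2s)}$$

If $\kappa<\kappa_s$, the payoff is scaled so that $m\le1\le M$, and the line searches are sufficiently accurate, then the iterates converge uniformly and geometrically from every start near the solution in the Sobolev norm of order $s$. The problem may be nonlinear. If $\kappa>\kappa_s$ and the searches are exact, every linear-quadratic problem with one control has arbitrarily near starts whose iterates are unbounded in the supremum norm. There is then also a nonlinear problem on which local convergence fails even in $L^2$. The threshold is 9 for $s=1$, and for large $\kappa$ about $0.33\sqrt\kappa$ derivatives are required. The exact worst-case uniform rate is found for linear-quadratic problems with one control. The exact-search results also apply to the rank-one method as long as it does not break down.

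## INTRODUCTION

Gradient methods in function space came into use for optimal control in the 1960s. In 1967 Lasdon, Mitter, and Waren (ref. 1) applied conjugate gradients to control problems, and Daniel (ref. 2) analyzed that method in Hilbert space. Horwitz and Sarachik (ref. 3) and Tokumaru, Adachi, and Goto (ref. 4) carried over the Davidon-Fletcher-Powell (DFP) method. In 1972 Straeter (ref. 5) did the same for the rank-one methods. His theorems give convergence in $L^2$ for a quadratic payoff. For the general Lagrange problem he described the computation formally and left its convergence open.

The obstacle is now called the two-norm discrepancy (refs. 6 and 7). The second variation is strongly positive only in $L^2$, whereas the payoff is in general twice differentiable only in $L^\infty$. A local theory must therefore keep the iterates uniformly close to the solution. Yet the coefficients of these methods are computed from integrals, which hardly notice a tall and narrow spike in the control.

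In 1987 Griewank (ref. 8) gave a local theory of secant methods in Hilbert space, with the derivative assumed Lipschitz continuous in the Hilbert norm. Kelley and Sachs (ref. 9) studied the Broyden-Fletcher-Goldfarb-Shanno (BFGS) method for control problems, where fast convergence calls for an initial operator matched to the control Hessian of the Hamiltonian. They later introduced pointwise updates (ref. 10). Rodomanov and Nesterov (ref. 11) obtained explicit local rates in finite dimensions, again with smoothness measured in an inner-product norm. Feng and Zhang (ref. 12) have recently analyzed Newton's method for nonlinear control problems. To the writer's knowledge, it has not been determined when the classical methods, with an unmatched initial operator, converge uniformly.

The purpose of this paper is to answer that question for smooth problems and accurate line searches. Theorem 2 gives the exact worst-case uniform rate for a linear-quadratic problem with one control. Theorem 3 shows that, below the threshold $\kappa_s$ and with the scaling $m\le1\le M$, the same bound holds locally for nonlinear problems. Theorem 4 shows that this threshold cannot be raised. The main tool is an inequality for orthogonal polynomials (theorem 1).

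Several known ideas are used. Interpolation between a growing high norm and a decaying low norm comes from Moser (ref. 13). The equivalence of the methods under exact searches is due to Dixon (ref. 14), and their relation to conjugate gradients is given by Nazareth (ref. 15). Lemma 3 is a form of Fletcher's eigenvalue monotonicity (ref. 16), perturbed as in reference 11. Theorem 1 starts from Szegő's passage to the unit circle (ref. 17). The growth of orthogonal polynomials where their measure is very thin is a familiar theme of reference 18.

## SYMBOLS

| Symbol | Meaning |
|---|---|
| $A=R+K$ | second variation at $\tilde u$ |
| $a\otimes b$ | operator $v\mapsto(b,v)a$ |
| $C,c$ | positive constants which may change from line to line |
| $e_k$ | error $u_k-\tilde u$ |
| $g,\ g_k$ | gradient of $J$ and its value at $u_k$ |
| $H,\ W^s$ | $L^2((0,1);\mathbb R^r)$ and its Sobolev subspace of real order $s$ |
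| $\mathcal H$ | Hamiltonian |
| $m,M,\kappa$ | extreme eigenvalues of $R(t)$ over $[0,1]$, and $M/m$ |
| $q,\rho$ | rates defined by equations (6) |
| $V_k$ | estimate of $A^{-1}$ |
| $\sigma_k,y_k$ | changes in the control and in the gradient |
| $\Gamma,\Phi$ | roughness and size, defined by equations (16) |
| $\mu$ | $1/(2s)$ |
| $(\cdot,\cdot),\ \lVert\cdot\rVert$ | inner product and norm of $H$ |
| $\lVert\cdot\rVert_s,\ \lVert\cdot\rVert_\infty,\ \lVert\cdot\rVert_\nu$ | norms of $W^s$, $L^\infty$, and $L^2(\nu)$ |
| $\lVert\cdot\rVert_{0,s}$ | operator norm from $H$ to $W^s$ |

## PROBLEM FORMULATION

The problem is to minimize

$$J(u)=\int_0^1L(t,x,u)\,dt,\qquad \dot x=f(t,x,u),\qquad x(0)=x_0\tag{1}$$

where $f$ and $L$ are infinitely differentiable. With $\mathcal H=L+\lambda^Tf$, $\dot\lambda=-\mathcal H_x$, and $\lambda(1)=0$, the gradient is $g(u)=\mathcal H_u$.

Throughout, $\tilde u$ is a smooth control whose trajectory exists on $[0,1]$ and for which $g(\tilde u)=0$. The second variation at $\tilde u$ is $A=R+K$. Here $R$ is multiplication by $R(t)=\mathcal H_{uu}$, and $Kv=\mathcal H_{ux}\xi+f_u^T\zeta$, where

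$$\dot\xi=f_x\xi+f_uv,\qquad-\dot\zeta=f_x^T\zeta+\mathcal H_{xx}\xi+\mathcal H_{xu}v,\qquad\xi(0)=\zeta(1)=0\tag{2}$$

It is assumed that $A$ is strongly positive on $H$. By equations (2), $K$ maps $W^a$ boundedly into $W^{a+1}$ for $a\ge0$, and it maps $L^1$ boundedly into $L^\infty$. In particular, $K$ is compact on $H$, and $m>0$.

On an $L^\infty$ neighborhood of $\tilde u$, the functional $J$ is smooth. The derivative $A(u)$ of $g$ is self-adjoint and is given by the same formulas, so that

$$\|A(u)-A\|\le C\|u-\tilde u\|_\infty\tag{3}$$

Fix $s>1/2$, put $\mu=1/(2s)$, and normalize so that $\|v\|\le\|v\|_s$. The standard interpolation inequality is

$$\|v\|_\infty\le C\|v\|_s^\mu\|v\|^{1-\mu}\tag{4}$$

Moser's inequalities will also be needed. (See ref. 19, section 2.8; they pass to an interval by extension.) They state that

$$\|vw\|_s\le C(\|v\|_\infty\|w\|_s+\|v\|_s\|w\|_\infty)$$

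and that $\|F(\cdot,w)\|_s\le C(1+\|w\|_s)$ for smooth $F$ and for $w$ in a bounded subset of $L^\infty$.

**Lemma 1:** If $v\in W^s$ and $\|v\|_\infty$ is sufficiently small, then

$$\|g(\tilde u+v)-Av\|\le C\|v\|_\infty\|v\|,\qquad\|g(\tilde u+v)-Av\|_s\le C\|v\|_\infty\|v\|_s\tag{5}$$

**Proof:** The first inequality follows from (3). Let $w$ be the change in $(x,\lambda,u)$ caused by $v$. Gronwall's inequality gives $\|w\|_\infty\le C\|v\|_\infty$, and repeated use of the differential equations gives $w\in W^s$.

Expand $f$, $\mathcal H_x$, and $\mathcal H_u$ to first order in $w$. Each remainder is a quadratic form in $w$ with coefficients smooth in $(t,w)$. By Moser's inequalities its $W^s$ norm is at most $C\|w\|_\infty\|w\|_s$. The changes in $x$ and $\lambda$ solve (2) with these remainders added. Hence

$$\|w\|_s\le C\|v\|_s+C\|w\|_\infty\|w\|_s$$

and so $\|w\|_s\le C\|v\|_s$. Finally, $g(\tilde u+v)-Av$ is the image of the remainders under a linear map bounded in $W^s$. ∎

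For $\kappa>1$ and $0\le\mu<1$ define

$$q=q(\kappa,\mu)=\max_{X\ge0}e^{2\mu X-2Y},\qquad\sinh Y=\frac{\cosh X}{\sqrt{\kappa-1}},\qquad\rho=q(\kappa,0)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\tag{6}$$

and put $q(1,\mu)=0$. Since $e^{-2Y}\le(\kappa-1)e^{-2X}$, the maximum is attained, and $q$ is continuous and increasing in $\kappa$. Clearly $\rho\le q$. When $\mu>0$ the maximizing $X$ is positive.

The condition $q<1$ means that $\sinh\mu X<\cosh X/\sqrt{\kappa-1}$ for all $X\ge0$. Therefore

$$q<1\iff\kappa<\kappa_s,\qquad q>1\iff\kappa>\kappa_s\tag{7}$$

Elementary minimization gives $\kappa_1=9$ and $\kappa_{3/2}=10+6\sqrt3$. Also $\kappa_s\to2$ as $s\to1/2$. As $s\to\infty$, the ratio $2s/\sqrt{\kappa_s}$ tends to $\max(X/\cosh X)=0.6627\ldots$.

## QUASI-NEWTON ALGORITHMS

Choose $u_0\in W^s$ and a tolerance $0\le\eta\le1/2$, and let $V_0=I$. Unless $g_k=0$, iteration $k$ consists of the following steps.

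(1) Let $\bar\alpha_k$ be the first positive stationary point of $\alpha\mapsto J(u_k-\alpha V_kg_k)$. Choose $\alpha_k$ with $|\alpha_k/\bar\alpha_k-1|\le\eta$. The search is called exact if $\eta=0$.

(2) Put $\sigma_k=-\alpha_kV_kg_k$, $u_{k+1}=u_k+\sigma_k$, and $y_k=g_{k+1}-g_k$.

(3) With the subscript $k$ omitted and $Q=I-\sigma\otimes y/(\sigma,y)$, let $V_{k+1}$ be any convex combination of the DFP and BFGS updates

$$V^D=V+\frac{\sigma\otimes\sigma}{(\sigma,y)}-\frac{Vy\otimes Vy}{(y,Vy)},\qquad V^B=QVQ^*+\frac{\sigma\otimes\sigma}{(\sigma,y)}\tag{8}$$

If $V$ is strongly positive and $(\sigma,y)>0$, both updates are strongly positive, and the familiar relations

$$V^D\le V^B,\qquad(V^D)^{-1}=Q^*V^{-1}Q+\frac{y\otimes y}{(\sigma,y)}\tag{9}$$

hold. If the iteration stops, its last iterate is regarded as repeated.

The rank-one method uses $V+(\sigma-Vy)\otimes(\sigma-Vy)/(\sigma-Vy,y)$ in step (3), and its search is made in the downhill sense along the line. The next lemma transfers all exact-search results to it.

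**Lemma 2 (Dixon):** With exact searches, all these methods produce the same controls. For the rank-one method this holds as long as its denominators and directions do not vanish.

**Proof:** Suppose that $V$ differs from the operator of the pure BFGS run by a multiple of $\sigma\otimes\sigma$, where $\sigma$ is the current BFGS step. Then $Vg$ is parallel to $\sigma$, so the same step is taken. Since $Q\sigma=0$, both runs have the same $V^B$ and the same $w=QVy$.

Each update differs from $V^B$ by a self-adjoint operator which annihilates $y$ and has its range in the span of $\sigma$ and $Vy$. Such an operator is a multiple of $w\otimes w$. Finally, $(\sigma,g_{k+1})=0$ gives $V^Bg_{k+1}=QVg_{k+1}=w$. Thus $w$ is parallel to the next BFGS step, and the induction continues. ∎

Let the method be applied with exact searches to $\frac12(e,Ae)$, starting from $e_0$ and any strongly positive $V_0$. It is then the preconditioned conjugate gradient method (ref. 15; the algebra is unchanged in $H$). That is,

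$$e_j=p_j(V_0A)e_0,\qquad V_jg_{j+1}=V_0g_{j+1}\tag{10}$$

where $p_j$ minimizes $(e_j,Ae_j)$ among polynomials of degree at most $j$ with $p_j(0)=1$. The second identity holds because the range of $V_j-V_0$ lies in the span of $V_0g_0,\dots,V_0g_j$, to which $g_{j+1}$ is orthogonal.

## THEOREMS INDEPENDENT OF THE CONTROL PROBLEM

The operator $VA$ is self-adjoint for the inner product $(\cdot,A\cdot)$. Let $n^+(V,c)$ and $n^-(V,c)$ be the dimensions of its spectral subspaces for $(c,\infty)$ and $(0,1/c)$.

**Lemma 3:** Suppose that $y_k=\bar A\sigma_k$, where $\bar A$ is self-adjoint and $e^{-\epsilon}A\le\bar A\le e^\epsilon A$. Then

$$n^\pm(V_{k+1},ce^{2\epsilon})\le n^\pm(V_k,c)\qquad(c\ge1)$$

**Proof:** The numbers $n^\pm(V,c)$ are the largest dimensions of subspaces on which $V-cA^{-1}$ and $V^{-1}-cA$, respectively, are positive definite. Both updates leave $\bar A^{-1}$ fixed. For $c'=ce^\epsilon\ge1$, equations (8) and (9) therefore give

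$$V_{k+1}-ce^{2\epsilon}A^{-1}\le V^B-c'\bar A^{-1}\le Q(V_k-c'\bar A^{-1})Q^*\le Q(V_k-cA^{-1})Q^*$$

$$V_{k+1}^{-1}-ce^{2\epsilon}A\le(V^D)^{-1}-c'\bar A\le Q^*(V_k^{-1}-c'\bar A)Q\le Q^*(V_k^{-1}-cA)Q$$

Passing from an operator $Z$ to $QZQ^*$ or $Q^*ZQ$ cannot increase the largest such dimension. ∎

The next theorem limits how large a conjugate gradient polynomial can be pointwise, in terms of how small it is in the mean.

**Theorem 1 (Basic inequality):** Let $0<m_0<m_1<M_1<M_0$ and $0\le\mu<1$. Let $\nu$ be a probability measure on $[m_0,M_0]$ with more than $k$ points of support. Suppose that all zeros of its orthogonal polynomial $P_k$ lie in $(m_1,M_1)$. Then

$$\Big(\max_{[m_1,M_1]}|P_k|\Big)^\mu\|P_k\|_\nu^{1-\mu}\le C\,q(M_1/m_1,\mu)^k\,|P_k(0)|\tag{11}$$

where $C$ is independent of $k$ and $\nu$.

**Proof:** It may be assumed that $k\ge2$ and that the $P_j$ are monic. In this proof $\kappa=M_1/m_1$, and $\rho$ corresponds to this $\kappa$. Put $h=(M_1-m_1)/4$ and

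$$z=\tfrac12(M_1+m_1)-h(\zeta+\zeta^{-1})$$

The unit circle corresponds to $[m_1,M_1]$, and $\zeta=\rho$ corresponds to $z=0$.

The Gauss rule at the zeros of $P_k$ agrees with $\nu$ through degree $2k-1$. Lift it symmetrically to a probability measure on $2k$ points of the circle. Let $\phi_i$ be the monic orthogonal polynomials of the lifted measure, and let $\phi_i^*(\zeta)=\zeta^i\phi_i(1/\zeta)$. Szegő's recurrence (ref. 17, chapter XI) provides real $\gamma_0,\dots,\gamma_{2k-2}$ in $(-1,1)$ with

$$\phi_{i+1}=\zeta\phi_i-\gamma_i\phi_i^*,\qquad\phi_{i+1}^*=\phi_i^*-\gamma_i\zeta\phi_i,\qquad\|\phi_{i+1}\|^2=(1-\gamma_i^2)\|\phi_i\|^2$$

For $1\le j\le k$,

$$P_j(z)=(-h/\zeta)^j\big(\phi_{2j-1}^*(\zeta)+\zeta\phi_{2j-1}(\zeta)\big)\tag{12}$$

Indeed, the right side is symmetric under $\zeta\to1/\zeta$, is monic in $z$, and is orthogonal to $\zeta^i$ for $|i|<j$.

Put $n=2k-3$. Since $|\phi_i|=|\phi_i^*|$ on the circle,

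$$\max_{[m_1,M_1]}|P_k|\le8h^k\prod_{i<n}(1+|\gamma_i|)$$

By the minimal property of $P_k$ and the exactness of the Gauss rule,

$$\|P_k\|_\nu\le M_0\|P_{k-1}\|_\nu\le2M_0h^{k-1}\prod_{i<n}(1-\gamma_i^2)^{1/2}$$

With $w=(1+\mu)/2$, the left side of (11) is thus at most

$$Ch^k\prod_{i<n}\Lambda_i,\qquad\Lambda_i=(1+|\gamma_i|)^w(1-|\gamma_i|)^{1-w}\tag{13}$$

For the right side, put $a_i=\phi_i^*(\rho)+\rho\phi_i(\rho)$, $b_i=\phi_i^*(\rho)-\rho\phi_i(\rho)$, and $c_\pm=(1\pm\rho)/2$. Then $c_+/c_-=\sqrt\kappa$, $a_0=2c_+$, and $b_0=2c_-$. The recurrence becomes

$$a_{i+1}=c_+a'+c_-b',\qquad b_{i+1}=c_-a'+c_+b'$$

where $a'=(1-\gamma_i)a_i$ and $b'=(1+\gamma_i)b_i$. All these numbers are positive, and $b_i\le\sqrt\kappa\,a_i$.

Let $\Psi(a,b)=\min(a^wb^{1-w},b^wa^{1-w})$, and let $x\ge1$ be the ratio of the larger of $a',b'$ to the smaller. Since $w\ge1/2$ and $c_+>c_-$, direct substitution gives

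$$\Psi(a_{i+1},b_{i+1})=(c_-+c_+/x)^w(c_-+c_+x)^{1-w}\max\big(a'^wb'^{1-w},\,b'^wa'^{1-w}\big)$$

The last factor is at least $\Lambda_i\Psi(a_i,b_i)$. Let $d$ be the infimum, over $x\ge1$, of the product of the first two factors. It follows that $a_n\ge c\,d^n\prod_{i<n}\Lambda_i$. By interlacing of zeros and equation (12),

$$|P_k(0)|\ge m_0|P_{k-1}(0)|=m_0(h/\rho)^{k-1}a_n$$

Comparison with (13) proves (11) with $\rho/d^2$ in place of $q$.

To identify this number, put $a=1+\sqrt\kappa\,x$ and $b=1+\sqrt\kappa/x$. Since $\rho/c_-^2=\kappa-1$,

$$\rho/d^2=\sup_{x\ge1}\frac{\kappa-1}{ab}\Big(\frac ab\Big)^\mu$$

Write $a/b=e^{2X}$ and $ab/(\kappa-1)=e^{2Y}$. Then $X$ ranges over $[0,\infty)$, and the identity $ab-(\kappa-1)=a+b$ reads $\sqrt{\kappa-1}\sinh Y=\cosh X$. Hence $\rho/d^2=q$. ∎

For the lower bounds it must be shown that the method ignores a sufficiently small spectral mass.

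**Lemma 4:** Let $\nu$ be a finite measure with infinite support in $[z_0,z']\subset(0,\infty)$ and with orthonormal polynomials $P_j$. Let $I=[z_-,z_+]$, where $z_->z'$. There is a constant $C$, depending only on the two intervals, for which the following statements hold.

(a) If $\deg D<j$ and $z\in I\cup\{0\}$, then $|D(z)|\le C\|D\|_\nu|P_j(z)|$.

(b) Let $\nu'$ be a measure on $I$ of mass at most $\epsilon/P_k(z_+)^2$. For $j\le k$, write the orthogonal polynomial of $\nu+\nu'$ as $P_j+D_j$ with $\deg D_j<j$. Then $\|D_j\|_\nu\le C\epsilon$, and $|D_j|\le C\epsilon|P_j|$ on $I\cup\{0\}$.

**Proof:** Let $F=\sum_{i<j}P_i(z)P_i$. The Christoffel-Darboux formula gives

$$\operatorname{dist}(z,[z_0,z'])\,\|F\|_\nu^2\le\Big|\int(y-z)F(y)^2d\nu(y)\Big|\le z'|P_{j-1}(z)P_j(z)|$$

Since $|P_{j-1}(z)|\le\|F\|_\nu$, it follows that $\|F\|_\nu\le C|P_j(z)|$. Part (a) now follows from $D(z)=\int DF\,d\nu$.

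For part (b), orthogonality gives $\|D_j\|_{\nu+\nu'}^2=-\int P_jD_j\,d\nu'$. On $I$, part (a) gives $|D_j|\le C\|D_j\|_\nu|P_j|$ and $|P_j|\le|P_j(z_+)|\le C|P_k(z_+)|$. Hence $\|D_j\|_\nu\le C\epsilon$. Another use of (a) completes the proof. ∎

For a compact interval $E=[a,b]$ and real $z$ outside it, define $\omega_E(z)>1$ by

$$\tfrac12(\omega+\omega^{-1})=|2z-a-b|/(b-a)$$

and put $\omega_E=1$ on $E$. If $\deg p\le k$, and $T_k^E$ is the Chebyshev polynomial of $E$ with maximum 1 there, then

$$|p(z)|\le\omega_E(z)^k\max_E|p|,\qquad|T_k^E(z)|\ge\tfrac12\omega_E(z)^k\quad(z\notin E)\tag{14}$$

From now on, when $\kappa>1$, let $E=[m,\;m+(M-m)/\cosh^2X]$, where $X$ attains the maximum in (6). Then $\omega_E(M)=e^{2X}$ and $\omega_E(0)=e^{2Y}$, so that

$$\omega_E(M)^\mu/\omega_E(0)=q\tag{15}$$

## CONVERGENCE FOR A QUADRATIC PAYOFF

### Growth of the Sobolev Norm

Consider pairs $(e,V)$ in which $0\ne e\in W^s$ and $V$ is strongly positive and self-adjoint, with $V-I$ bounded from $H$ to $W^s$. The roughness and the size of such a pair are

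$$\Gamma=\max\big(\|e\|_s/\|e\|,\ \|V-I\|_{0,s}\big),\qquad\Phi=\Gamma^\mu\|e\|\tag{16}$$

Put $[v]_\Gamma=\|v\|+\|v\|_s/\Gamma$. By (4),

$$\|v\|_\infty\le C\Gamma^\mu[v]_\Gamma,\qquad\|e\|_\infty\le C\Phi\tag{17}$$

Fix an integer $N$ and numbers $0<m_0<m_1<m\le M<M_1<M_0$ with $m_0\le1\le M_0$. Let $\mathcal V$ be the class of $V$ with the following two properties:

- The spectrum of $VA$ lies in $[m_0,M_0]$.
- The spectral subspace of $VA$ for the complement of $(m_1,M_1)$ has dimension at most $N$.

Let $q_1$ and $\rho_1$ be the rates (6) for the ratio $M_1/m_1$. In lemmas 5 to 8 the constants may depend on $\mathcal V$, but **they do not depend on $\Gamma$**. In particular, $A$ and $V\in\mathcal V$ are bounded for the norm $[\cdot]_\Gamma$ by such constants.

**Lemma 5:** Let $z$ range over a compact subset of $\mathbb C\setminus[m,M]$. If $w\in H$ and $(z-VA)w\in W^s$, then $w\in W^s$ and

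$$[w]_\Gamma\le C\big([(z-VA)w]_\Gamma+\|w\|\big)$$

**Proof:** Write

$$(z-R)w=(z-VA)w+(V-I)Aw+Kw$$

The multiplier $(z-R(t))^{-1}$ is smooth and $K$ gains one derivative, so $w\in W^s$. Moreover, $\|(V-I)Aw\|_s\le C\Gamma\|w\|$. By interpolation, $\|Kw\|_s\le\epsilon\|w\|_s+C_\epsilon\|w\|$. Absorb the term containing $\epsilon$ and divide by $\Gamma\ge1$. ∎

**Lemma 6:** Let $q_2>q_1$. Let $(e,V)$ have $V\in\mathcal V$, roughness $\Gamma$, and size $\Phi$. Let $(\hat e_j,\hat V_j)$ be generated from it by exact searches on $\frac12(e,Ae)$. As long as $\hat e_j\ne0$,

$$\|\hat e_j\|\le C\rho_1^j\|e\|,\qquad[\hat e_j]_\Gamma^\mu\|\hat e_j\|^{1-\mu}\le Cq_2^j\|e\|,\qquad\hat\Phi_j\le C(j+1)q_2^j\Phi\tag{18}$$

**Proof:** Let $T=VA$, and let $\nu_0$ be the normalized spectral measure of $e$ for $T$ in the inner product $(\cdot,A\cdot)$. By (10), $p_j$ is the orthogonal polynomial of $z\,d\nu_0(z)$. A point of the support lies between any two of its zeros and beyond each extreme zero. Hence at most $N$ zeros lie outside $(m_1,M_1)$.

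Write $p_j=\pi p$, where $\pi$ contains those zeros and $\pi(0)=1$. Then $|\pi|\le C$ on $[m_0,M_0]$, and $p$ is an orthogonal polynomial of $z\pi^2d\nu_0$. This measure has mass at most $C$. Theorem 1, applied after normalizing it, gives

$$\Big(\max_{[m_1,M_1]}|p_j|\Big)^\mu\big(\|\hat e_j\|/\|e\|\big)^{1-\mu}\le Cq_1^j\tag{19}$$

The same argument with $\mu=0$ gives the first inequality of (18).

Next split $e=e'+e''$, where $e'$ is the spectral component for $(m_1,M_1)$. By lemma 5, each eigenvector $w$ of $T$ with eigenvalue outside this interval satisfies $[w]_\Gamma\le C\|w\|$. These eigenvectors can be taken $A$-orthogonal and number at most $N$, so the same bound holds on their span. Therefore

$$[e']_\Gamma\le C\|e\|,\qquad[p_j(T)e'']_\Gamma\le C\|\hat e_j\|$$

Represent $p_j(T)e'$ by Cauchy's formula for the restriction of $T$ to the spectral subspace of $(m_1,M_1)$. Integrate over an ellipse with foci $m_1$ and $M_1$. There the resolvent applied to $e'$ has norm at most $C\|e\|$ in $H$, and hence also in $[\cdot]_\Gamma$ by lemma 5. For a sufficiently thin ellipse, Bernstein's bound for polynomials yields

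$$[\hat e_j]_\Gamma\le C(q_2/q_1)^j\max_{[m_1,M_1]}|p_j|\,\|e\|+C\|\hat e_j\|$$

Together with (19), this proves the second inequality.

For the third, put $t_i=[\hat e_i]_\Gamma/\|\hat e_i\|\ge1$. By lemma 3 the spectrum of $\hat V_iA$ stays in $[m_0,M_0]$. Thus $1/M_0\le\hat\alpha_i\le1/m_0$, and the denominators in (8) are comparable to $\|\hat e_i\|^2$. By (10),

$$\hat\sigma_i=\hat e_{i+1}-\hat e_i,\qquad\hat V_i\hat y_i=VA\hat e_{i+1}+\hat\sigma_i/\hat\alpha_i$$

The update is formed from these two vectors. Hence $\|\hat V_{i+1}-\hat V_i\|_{0,s}\le C\Gamma(t_i+t_{i+1})$, and $\hat\Gamma_j\le C\Gamma\sum_{i\le j}t_i$.

The minimal property of $p_j$, with the first inequality applied to $\hat e_i$ in place of $e$, gives $\|\hat e_j\|\le C\rho_1^{j-i}\|\hat e_i\|$. Consequently

$$\hat\Phi_j\le C\Gamma^\mu\sum_{i\le j}\rho_1^{j-i}\,t_i^\mu\|\hat e_i\|\le C(j+1)q_2^j\Phi\qquad∎$$

### The Exact Uniform Rate

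**Theorem 2:** Let $f$ be affine and $L$ quadratic in $(x,u)$, and let the searches be exact. For every $u_0\in W^s$,

$$\limsup_{k\to\infty}\|e_k\|_\infty^{1/k}\le q\tag{20}$$

Suppose also that the eigenvalues of $R(t)$, $0\le t\le1$, fill $[m,M]$, as they do when $r=1$. Then the supremum of the left side of (20), over any $W^s$ neighborhood of $\tilde u$, equals $q$. In particular, if $\kappa>\kappa_s$, every such neighborhood contains a start for which $\|u_k\|_\infty$ is unbounded.

**Proof:** Since $K$ is compact, $I$ belongs to a class $\mathcal V$ with $m_1,M_1$ as near to $m,M$ as desired. Inequality (20) follows from (4) and the second inequality of (18).

For the converse let $\kappa>1$ and $0<q'<q$. The polynomials $p_k$ do not change when $e_0$ is scaled. It therefore suffices to find one $e_0\in W^s$ with $\|e_k\|_\infty\ge q'^k$ infinitely often. Write $\nu_e$ for the spectral measure of $Ae$ for $A$. Then $p_k$ is the orthogonal polynomial of $\nu_{e_0}$, normalized at 0.

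*(a) Two preliminary facts.* Duhamel's formula is

$$e^{i\tau A}=e^{i\tau R}+i\int_0^\tau e^{i(\tau-\tau')R}Ke^{i\tau'A}\,d\tau'$$

Since $K$ gains a derivative, induction on the integer order and then interpolation show that the norm of $e^{i\tau A}$ on $W^s$ grows at most polynomially in $\tau$. By Fourier inversion, $\chi(A)$ is bounded on $W^s$ for every smooth $\chi$ of compact support.

Fix a smooth $B$ with $0\le B\le1$, equal to 1 on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Given $z\in[m,M]$, choose $t_0$ and a unit vector $\xi$ with $R(t_0)\xi=z\xi$. For $0<\delta\le1$, the spike $b(t)=B((t-t_0)/\delta)\xi$ satisfies

$$\tfrac12\delta\le\|b\|^2\le\|b\|_{L^1}\le2\delta,\qquad\|b\|_s\le C\delta^{1/2-s},\qquad\|(A-z)b\|\le C\delta\tag{21}$$

Thus at most a fraction $C\delta/h^2$ of its spectral mass lies outside $[z-h,z+h]$.

*(b) Choice of intervals.* By (15), choose a compact interval $E'\subset(0,M)$ containing $E$ in its interior, a point $z_1\in(\max E',M)$, and $\epsilon>0$ such that

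$$\omega_{E'}(z_1)>e^\epsilon,\qquad e^{-2\epsilon}\,\omega_{E'}(z_1)^\mu/\omega_E(0)>q'\tag{22}$$

Let $z_1<z_2<\dots<M$ and $\Omega=\omega_{E'}(M)$. Choose $\epsilon_i>0$ with

$$\sum_i\epsilon_i<1,\qquad\prod_i\Big(\frac{z_{i+1}-z_i}{M\Omega}\Big)^{\epsilon_i}\ge e^{-\epsilon}$$

Then choose disjoint intervals $I_i=[z_i-h_i,z_i+h_i]$ in $(\max E',M)$ with $(h_i/M)^{\epsilon_i}\le1/\Omega$. Require also that $2h_i$ be at most $\epsilon$ times the distance from $I_i$ to $E'\cup I_1\cup\dots\cup I_{i-1}$.

*(c) The main part of the error.* For each dyadic subinterval $I$ of $E$ of generation $n$, let $f_I$ be a spike for its midpoint, of width $c4^{-n}$ and normalized in $H$. Let $\Pi_I$ be the spectral projection of $A$ for $I$. For small $c$, inequalities (21) give $\|\Pi_If_I\|\ge1/2$ and $\|f_I\|_s\le C4^{ns}$.

Let the numbers $a_I$ be independent and uniformly distributed on $[0,1]$. The series

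$$v_0=\sum_I4^{-n(s+1)}a_If_I$$

converges in $W^s$. Conditioning on all coefficients except $a_I$ shows that the event $\|\Pi_Iv_0\|\le4^{-n(s+2)}$ has probability at most $4^{1-n}$. These probabilities have a finite sum. Hence the coefficients can be fixed so that only finitely many of the events occur.

Put $v=\chi(A)v_0$, where $\chi$ is smooth, equals 1 on $E$, and is supported in $E'$. By Markov's inequality, a polynomial of degree $k\ge1$ has at least half its maximum modulus over $E$ throughout some dyadic interval with $2^n\le Ck^2$. This interval can be taken beyond the exceptional generations. Thus $\max_E|p|\le Ck^{4s+8}\|p\|_{\nu_v}$. By (14), the orthonormal polynomials of any measure $\nu\ge\nu_v$ satisfy

$$|P_k(0)|\le Ck^{4s+8}\omega_E(0)^k\tag{23}$$

*(d) Addition of a spike.* Suppose that $v_{j-1}=v+w_1+\dots+w_{j-1}$ has been constructed, with the spectral support of $w_i$ in $I_i$. (For $j=1$ this sum means $v$.) Let $P_k$ be the orthonormal polynomials of its measure, and let $G=\max_{I_j}|P_k|$. Constants in this step may depend on $j$. For large $k$ form

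$$D(z)=T_n^{E'}(z)\prod_{i<j}\Big(\frac{z-z_i}M\Big)^{\lceil\epsilon_ik\rceil}$$

with $n$ chosen so that $\deg D=k-1$. By the choices in (b), $|D|\le1$ on the support of the measure. Lemma 4(a) and (14) then give

$$G\ge c|D(z_j)|\ge c\big(e^{-\epsilon}\omega_{E'}(z_1)\big)^k\tag{24}$$

The zeros of $P_k$ lie in the convex hull of the support. The last condition on $h_j$ therefore gives $\min_{I_j}|P_k|\ge e^{-\epsilon k}G$.

Let $b$ be a spike for $z_j$ of width $\delta=G^{-1/s}$, which tends to zero as $k\to\infty$. Let $0\le\chi_j\le1$ be smooth, supported in $I_j$, and equal to 1 near $z_j$. Put

$$w_j=\pm\tau\delta^{s-1/2}\chi_j(A)b$$

Then $\|w_j\|_s\le C\tau$, and $\nu_{w_j}$ has mass at most $C\tau^2/G^2$. The spectral supports are disjoint, so the measures of $v_{j-1}$ and $w_j$ add. In particular, the polynomial $p_k$ for the start $v_j=v_{j-1}+w_j$ is the same for both signs.

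For small $\tau$, independent of $k$, lemma 4(b) shows that $p_k$ has one sign on $I_j$, with modulus at least $e^{-\epsilon k}G/(2|P_k(0)|)$. Also $(\chi_j(A)b,b)\ge\|b\|^2/2$ for large $k$. Therefore

$$\|p_k(A)w_j\|_\infty\ge\frac{|(p_k(A)w_j,b)|}{\|b\|_{L^1}}\ge c\,\tau e^{-\epsilon k}\frac{G^\mu}{|P_k(0)|}\tag{25}$$

By (22) to (24), this exceeds $2q'^k$ for some $k=k_j>k_{j-1}$. For one of the two signs, $\|p_k(A)v_j\|_\infty$ is at least as large.

*(e) Passage to the limit.* The $k_j$th iterate depends continuously on the start near $v_j$, because the Gram matrix defining $p_{k_j}$ is nonsingular. Hence $\|e_{k_j}\|_\infty\ge q'^{k_j}$ for all starts in some $W^s$ ball about $v_j$. At each stage $\tau$ may be taken arbitrarily small. Choose the successive values so that $v_j$ converges in $W^s$ to a point of all these balls. The limit is the required $e_0$. ∎

The same rate governs the rank-one method of reference 5 that uses no search. It evaluates the gradient at the trial point $u_k-V_kg_k$, updates $V_k$ with that step, and accepts the point only if $J$ decreases.

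**Corollary 1:** If the spectrum of $A$ lies in $(0,1)$ or in $(1,\infty)$, theorem 2 holds for the trial points of the unit-step rank-one method with $V_0=I$.

**Proof:** The operator $F=I-A^{-1}$ is definite. Induction gives $V_k-A^{-1}=F(I-\Pi_k)$, where $\Pi_k$ is the $F$-orthogonal projection onto the span of $y_0,\dots,y_{k-1}$. Until the minimum is reached these vectors are independent (ref. 5, theorems 6 and 9). Their span is then that of $Ag_0,\dots,A^kg_0$. Since $V_ky_i=\sigma_i$ for $i<k$, the $k$th trial point is $u_0-V_kg_0$. Its error is

$$-F(I-\Pi_k)g_0=\pm S\,p_k(A)Se_0,\qquad S=|A-I|^{1/2}$$

where $p_k$ is the conjugate gradient polynomial for the start $Se_0$.

By step (a), $S$ and $S^{-1}$ are bounded on $H$ and on $W^s$. The upper bound follows as before. In the construction of the lower bound, the additional factor $S$ inserts into (25) a function bounded below by a positive constant on $I_j$. Nothing else changes. ∎

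## CONVERGENCE FOR GENERAL OPTIMAL CONTROL PROBLEMS

Return now to problem (1). The nonlinear iteration will be compared with a quadratic one over blocks of fixed length. Each comparison starts from the current operator $V_k$. This is why lemma 6 was proved uniformly in $V$ and $\Gamma$.

**Lemma 7:** If $V_k\in\mathcal V$ and $\Phi_k$ is sufficiently small, iteration $k$ is well defined. Lemma 3 applies with $\epsilon=C\Phi_k$, and

$$\alpha_k=\big(1+O(\Phi_k+\eta)\big)\frac{(g_k,V_kg_k)}{(V_kg_k,AV_kg_k)}\tag{26}$$

Moreover, unless $e_{k+1}=0$,

$$\|e_{k+1}\|\le C\|e_k\|,\qquad\Gamma_{k+1}\le C\Gamma_k\frac{\|e_k\|}{\|e_{k+1}\|},\qquad\Phi_{k+1}\le C\Phi_k\Big(\frac{\|e_{k+1}\|}{\|e_k\|}\Big)^{1-\mu}\tag{27}$$

**Proof:** Let $\Gamma=\Gamma_k$. By (5), $\|g_k\|$ is comparable to $\|e_k\|$, and $[V_kg_k]_\Gamma\le C\|e_k\|$. By (17), the segment $u_k-\alpha V_kg_k$, $0\le\alpha\le4/m_0$, stays within $C\Phi_k$ of $\tilde u$ in $L^\infty$. By (3), the second variation on this segment is $A+O(\Phi_k)$.

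The quotient in (26) lies in $[1/M_0,1/m_0]$, so the first stationary point exists on the segment and (26) follows. The mean of $A(u)$ over the step serves as $\bar A$ in lemma 3.

By (5) again, the vectors $e_{k+1}$, $\sigma_k$, $y_k$, and $V_ky_k$ have norm at most $C\|e_k\|$ in $[\cdot]_\Gamma$. The denominators in (8) are at least $c\|e_k\|^2$. Hence $\|V_{k+1}-I\|_{0,s}\le C\Gamma$, and (27) follows. ∎

**Lemma 8:** Let $q_3>q_1$ and $\rho_3>\rho_1$. There are an integer $\ell$ and a number $c_1>0$ with the following property. If $V_k,\dots,V_{k+\ell}\in\mathcal V$, $e_{k+\ell}\ne0$, and $\Phi_k+\eta\le c_1$, then

$$\Phi_{k+\ell}\le q_3^\ell\Phi_k,\qquad\|e_{k+\ell}\|\le\rho_3^\ell\|e_k\|\tag{28}$$

**Proof:** Fix $q_2\in(q_1,q_3)$, and let $C_0$ be the constant of lemma 6. Choose $\ell$ so that

$$6C_0(\ell+1)q_2^\ell\le q_3^\ell,\qquad2C_0\rho_1^\ell\le\rho_3^\ell$$

With $C$ as in (27), choose $0<\tau\le\rho_3^\ell$ such that $C^\ell\tau^{1-\mu}\le q_3^\ell$. For small $c_1$, lemma 7 applies throughout the block. If $\|e_{k+\ell}\|\le\tau\|e_k\|$, then (28) follows directly from (27).

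Suppose instead that $\|e_{k+\ell}\|>\tau\|e_k\|$, and put $\Gamma=\Gamma_k$. Measure a pair $(e,V)$ by the norm

$$\frac{[e]_\Gamma}{\|e_k\|}+\sup_{\|v\|\le1}[(V-I)v]_\Gamma\tag{29}$$

of $(e,V-I)$. By (27), all pairs of the block are bounded in this norm, and the ratios $\|e_{k+j}\|/\|e_k\|$ are bounded below. The bounds depend on $\ell$ and $\tau$, but not on $\Gamma$ or $\|e_k\|$.

An exact step on the quadratic is composed of applications of $A$ and $V$, inner products in $H$, products $a\otimes b$, and divisions by numbers comparable to $\|e\|^2$. The operators are uniformly bounded for $[\cdot]_\Gamma$. Also

$$|(a,b)|\le[a]_\Gamma[b]_\Gamma,\qquad[(a\otimes b)v]_\Gamma\le[a]_\Gamma[b]_\Gamma\|v\|$$

Consider pairs obeying the preceding bounds to within a factor 2, with the spectrum of $VA$ in $[m_0,M_0]$. On these pairs the quadratic step is therefore Lipschitz continuous in the norm (29), with a constant independent of $\Gamma$ and $\|e_k\|$. By (5) and (26), the true step from a pair of the block differs from the quadratic step by $O(\Phi_k+\eta)$ in the same norm.

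Let $(\hat e_j,\hat V_j)$ be the quadratic run from $(e_k,V_k)$, with the same convex combinations in step (3). For small $c_1$, induction on $j\le\ell$ shows that it stays within $O(\Phi_k+\eta)$ of the true run. After a further decrease of $c_1$,

$$\|e_{k+\ell}\|\le2\|\hat e_\ell\|,\qquad\Gamma_{k+\ell}\le2\hat\Gamma_\ell+\Gamma$$

Thus $\Phi_{k+\ell}\le4\hat\Phi_\ell+2\Gamma^\mu\|\hat e_\ell\|$. Lemma 6 and the choice of $\ell$ give (28). ∎

**Theorem 3:** Suppose that $m\le1\le M$ and $\kappa<\kappa_s$, and let $q<q'<1$. There are positive $\epsilon_0$, $\eta_0$, and $C$ such that, if $\|u_0-\tilde u\|_s\le\epsilon_0$ and $\eta\le\eta_0$, the algorithm is well defined and

$$\|u_k-\tilde u\|_\infty\le Cq'^k\|u_0-\tilde u\|_s\qquad(k\ge0)\tag{30}$$

If the searches are exact, then also

$$\limsup_{k\to\infty}\|e_k\|_\infty^{1/k}\le q,\qquad\limsup_{k\to\infty}\|e_k\|^{1/k}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\tag{31}$$

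**Proof:** Only indices with $e_k\ne0$ need be considered. Choose $0<m_1<m_2<m$ and $M<M_2<M_1$ so that $q_1<q'$. The spectral subspace of $A$ for the complement of $[m_2,M_2]$ has finite dimension $N$. Choose $m_0,M_0$ so that $[2m_0,M_0/2]$ contains both $[m_1,M_1]$ and the spectrum of $A$. These choices define $\mathcal V$.

Because $m_2\le1\le M_2$, lemma 3 can be iterated starting from $c=M_2$ and $c=1/m_2$. It can likewise be iterated from $c=M_0/2$ and $c=1/(2m_0)$. With lemma 7, this gives a number $c_2>0$ such that

$$\sum_{j<k}\Phi_j\le c_2\quad\text{implies}\quad V_0,\dots,V_k\in\mathcal V\tag{32}$$

Take $\ell$ and $c_1$ from lemma 8 with $q_3=q'$. By (27) there is $C_1\ge1$ with $\Phi_{j+1}\le C_1\Phi_j$ whenever lemma 7 applies. Note that $\Phi_0\le\|e_0\|_s$. For small $\epsilon_0$ and $\eta_0$ it will be shown by induction that

$$\Phi_{i\ell+j}\le C_1^jq'^{\,i\ell}\Phi_0\qquad(0\le j<\ell)\tag{33}$$

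If (33) holds for all indices below $k$, the sum in (32) is at most $\ell C_1^\ell\epsilon_0/(1-q'^\ell)$, which can be made less than $c_2$. Then (33) holds at $k$, by lemma 8 when $\ell$ divides $k$ and by lemma 7 otherwise. Inequalities (17) and (33) prove (30).

For (31), choose new $m_1,m_2,M_2,M_1$ arbitrarily near $m$ and $M$. By (33), the sum $\sum_{j\ge k_0}\Phi_j$ is as small as desired for large $k_0$. The operator $V_{k_0}A-R$ is compact, so the spectral subspace of $V_{k_0}A$ outside $[m_2,M_2]$ has finite dimension. By lemma 3, all $V_k$ with $k\ge k_0$ belong to one class $\mathcal V$ with the new $m_1$ and $M_1$.

Since $\Phi_k\to0$ and $\eta=0$, lemma 8 applies for this class to all sufficiently late blocks. Its rates $q_3$ and $\rho_3$ can be taken arbitrarily near $q$ and $\rho$. This proves (31). ∎

The condition $m\le1\le M$ can be arranged by multiplying $J$ by a constant. Moreover, the proof uses only the bounds $mI\le R(t)\le MI$. Without rescaling, the theorem therefore holds with $[m,M]$ enlarged to contain 1. Since $\kappa_s\to\infty$, the following statement results.

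**Corollary 2:** For every problem satisfying the standing hypotheses there is an $s$ such that the methods, with sufficiently accurate searches, converge uniformly and geometrically from a $W^s$ neighborhood of $\tilde u$.

## EXAMPLE PROBLEM

In the quadratic case the iterates still converge in $L^2$ while their spikes grow. In a nonlinear problem a spike can prevent convergence altogether. Consider $\dot x=u$, $x(0)=0$, and

$$J(u)=\int_0^1\Big[\tfrac12R(t)u^2-\psi(u)\Big]dt,\qquad R(t)=1+(\kappa-1)t\tag{34}$$

Here $\psi$ is smooth, even, zero on $[-1,1]$, nondecreasing in $|u|$, and constant for large $|u|$. The control $\tilde u=0$ satisfies the standing hypotheses, with $A=R$, $m=1$, and $M=\kappa$. It is a strict local minimizer in the supremum norm.

**Theorem 4:** If $\kappa>\kappa_s$, the function $\psi$ can be chosen so that every $W^s$ neighborhood of 0 contains a smooth start whose exact-search iterates do not converge to 0 in $L^2$.

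**Proof:** Consider first the quadratic problem, with $\psi=0$. Take $1<q'<q$. By (15), choose $E'\subset(0,\kappa)$, containing $E$ in its interior, such that

$$\omega_{E'}(\kappa)^\mu/\omega_E(0)>q',\qquad\omega_E\le\sqrt{q'}\ \text{ on }E'$$

Let $v(t)=\chi(R(t))$, where $\chi$ is smooth, equals 1 on $E$, and is supported in $E'$. The density of $\nu_v$ is bounded below on $E$. Expansion in Legendre polynomials therefore gives

$$\max_E|p|\le C(j+1)\|p\|_{\nu_v}\qquad(\deg p\le j)\tag{35}$$

Let $P_j$ be the orthonormal polynomials of $\nu_v$, and put $G_j=|P_j(\kappa)|$ and $Z_j=|P_j(0)|$. By lemma 4(a), (14), and (35),

$$G_j\ge c\,\omega_{E'}(\kappa)^j,\qquad c\le Z_j\le C(j+1)\omega_E(0)^j$$

Hence both $G_j^\mu/(Z_jq'^j)$ and $G_j/(Z_jq'^j)$ tend to infinity. The second sequence exceeds all its earlier values at infinitely many indices $k$. Only these $k$ are used below, and for them

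$$G_j/Z_j\le G_k/(q'Z_k)\qquad(j<k)\tag{36}$$

Put

$$\delta=G_k^{-1/s},\qquad w(t)=\tau\delta^{s-1/2}B\big((t-1)/\delta\big),\qquad h=\tau G_k^\mu/Z_k,\qquad a=q'^{1/4}$$

Then $\|w\|_s\le C\tau$, and $\nu_w$ has mass at most $C\tau^2/G_k^2$. For large $k$ the supports of $v$ and $w$ are disjoint.

Apply lemma 4 with a fixed interval $I$ ending at $\kappa$. Since $k\delta\to0$, on the support of $w$ one has $P_j(R(t))=(1+o(1))P_j(\kappa)$, uniformly for $j\le k$. Hence $\tau$ can be fixed so small that, for large $k$, the polynomials for the start $v+w$ satisfy

$$a^{-1}G_j/Z_j\le|p_j(R(t))|\le aG_j/Z_j\qquad(t\in\operatorname{supp}w,\ j\le k)\tag{37}$$

On the support of $v$, lemma 4(b), (14), and (35) give $|p_j(R(t))|\le C(k+1)q'^{k/2}=o(h)$. Lemma 4(b) also gives $\|p_k(R)(v+w)\|\le C/Z_k$.

Now take $u_0=a^2(v+w)/h$. This start is smooth and tends to zero in $W^s$ as $k\to\infty$. By (36) and (37), for large $k$ its quadratic iterates $\hat u_j$ satisfy

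$$\|\hat u_j\|_\infty<1\quad(j<k),\qquad|\hat u_k|\ge a\ \text{ on }[1-\delta/2,1]$$

Moreover,

$$\tfrac12(\hat u_k,R\hat u_k)\le C(hZ_k)^{-2}=C_2\delta$$

where $C_2$ does not depend on $k$. Choose $\psi$ equal to $2C_2+2$ for $|u|\ge a$. Then $J(\hat u_k)\le-\delta$.

For this $\psi$, the true iterates coincide with $\hat u_j$ for $j<k$, since the segments joining them lie in the open unit ball of $L^\infty$. Along the next search line, $\psi(u(t))$ is nondecreasing for each $t$, because $|u_{k-1}(t)|<1$. The quadratic part has a negative derivative until $\hat u_k$ is reached. The first stationary point is therefore at or beyond $\hat u_k$, and $J(u_k)\le-\delta$.

All later steps are defined, because $J$ tends to infinity along every line and $(\sigma_j,y_j)=-(\sigma_j,g_j)>0$. They do not increase $J$. Since $J$ is continuous on $L^2$ and $J(0)=0$, the iterates stay away from 0 in $L^2$. ∎

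## CONCLUDING REMARKS

Local uniform convergence has been established for the classical function-space quasi-Newton methods on smooth nonlinear control problems with a strongly positive second variation, provided that the searches are accurate and the initial error is small in a sufficiently high Sobolev norm. With the scaling $m\le1\le M$, the order required depends only on the spread of $\mathcal H_{uu}$. The threshold $\kappa_s$ is sharp, both for the nonlinear class and for each linear-quadratic problem with one control.

If $V_0$ is multiplication by a smooth positive definite matrix, the substitution $u=V_0^{1/2}v$ gives the same results with $R$ replaced by $V_0^{1/2}RV_0^{1/2}$. Thus an estimate of $\mathcal H_{uu}$ which brings the spread below 9 suffices for initial errors with one derivative.

The negative results concern specially constructed starts and make no assertion about typical ones. Two cases are not settled here: the boundary value $\kappa=\kappa_s$, and the unit-step rank-one method on nonlinear problems.
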